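# Minimax Boundary Estimation with Fuzzy Set Regression Estimators

Claude

*Autonomous unpublished manuscript*

*Estimación frontera minimax con estimadores de regresión con conjunto difuso*

**Abstract**

A fuzzy set regression estimator averages the responses in a subsample selected from the covariates and auxiliary randomness. This paper finds the asymptotically best estimator of this type for the maximal mean squared error at a point. Known bounds are assumed on the error variance and on the value, slope and second-order Taylor remainder of the regression function. In every dimension $d$, and for any design restricted to a compact set, a convex program attains the exact minimax constant among fuzzy set estimators, uniformly up to the boundary.

Suppose also that the set is a convex body with a continuous positive density. Then the risk is asymptotically within a factor $1.7$ of that of the best estimator, linear or not, that is nondecreasing in the responses. For these estimators the optimal rate on a $C^2$ boundary is $n^{-4/(d+5)}$. For $d=1$ the risk is computed throughout the boundary region, where it is asymptotically at most $0.89$ times that of Fajardo's boundary estimator.

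**Key words and phrases:** Fuzzy set regression estimator, boundary estimation, minimax risk.

**Resumen**

Bajo cotas conocidas para la varianza y la regularidad de segundo orden, se construye un estimador asintóticamente minimax entre los estimadores de regresión con conjunto difuso, uniformemente hasta la frontera de un soporte compacto.

**MSC (2010):** Primary 62G08; Secondary 62C20.

## 1 Introduction

Consider an independent sample $(X_1,Y_1),\dots,(X_n,Y_n)$ from a vector $(X,Y)\in\mathbb R^d\times\mathbb R$, with
$$Y_i=r(X_i)+\varepsilon_i,\qquad \mathbb E[\varepsilon_i|X_i]=0 .$$
The problem is to estimate $r(x)$ by the plain average of a thinned sample when $x$ may lie near the boundary of the design, or on it.

Estimation by thinning goes back to Falk and Liese [7]. Its boundary behavior was studied for densities in [6] and for regression by Fajardo [5]. The main result of [5] (Lemma 1 and Corollary 3) concerns $d=1$, support $[0,\infty)$ and points $x=cb_n$, where $b_n$ is the bandwidth and $0<c\le1$. A symmetric thinning function, shrunk to fit inside the support, gives bias $O(b_n^2)$, variance $O(1/(nb_n))$ and mean squared error (MSE) of order $n^{-4/5}$. The responses are assumed bounded, and the design density and conditional second moment twice continuously differentiable. The variance constant diverges as $c\to0$, and no lower bound over thinning rules is given.

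This paper removes the restrictions on $c$, the dimension, the responses and the design, and proves optimality. The main result, Theorem 5, assumes known bounds on the error variance and on the value, slope and Taylor remainder of $r$ at $x$. It has two parts.

* For any design restricted to a compact set, an explicit estimator attains the exact asymptotic minimax risk among all fuzzy set estimators, uniformly in $x$. It needs no knowledge of the design distribution.
* On a convex body with a continuous positive density, its risk is asymptotically within a factor $1.7$ of the minimax risk among all estimators that are nondecreasing in the responses. This holds in every dimension.

In the second setting the risk can be evaluated. For $d=1$ there are three zones, separated at distances $n^{-1/3}$ and $n^{-1/5}$ from the endpoint. In the middle zone the exact constant is also found among all nondecreasing estimators. For $d\ge2$ the rate at a $C^2$ boundary point is $n^{-4/(d+5)}$, with a constant involving the principal curvatures. The ordinary Nadaraya–Watson estimator gives only $n^{-2/(d+2)}$ there.

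The closest earlier work concerns nonnegative weights. Müller and Song [15] and Mammen and Marron [14] use horizontal shifts to align the local center of mass with the estimation point. Hall and Presnell [13] reweight the observations for the same purpose. Hall and Müller [12] discuss the conflict between nonnegative weights and small boundary bias. For Dirichlet kernel density estimators on the simplex, the bias and variance found in [16] balance at $n^{-4/(d+j+4)}$ near a face of codimension $j$; regression versions appear in [10]. In regression, this rate is shown below to be optimal among nondecreasing estimators on every polytope. To my knowledge, the minimax constants in the boundary region, the results for curved boundaries and the dimension-free comparison are new.

Choosing weights by minimizing a worst-case MSE is an idea of Sacks and Ylvisaker [17]. With signed weights it leads to the boundary results of [1, 2, 9], and local linear fitting keeps the interior rate at the boundary [8]. No improvement on signed weights is claimed here: the lower bounds show that nondecreasing estimators cannot match them at the boundary. These bounds adapt the method of one-dimensional subfamilies [3, 4], together with a volume argument in the manner of Grünbaum [11].

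Section 2 contains the estimator, the main result and its corollaries. Section 3 compares the estimator with that of [5], and Section 4 closes with some remarks.

## 2 Fuzzy set regression estimators and the boundary problem

### 2.1 Fuzzy set estimators and their maximal risk

Let $V=(V_1,\dots,V_n)$ consist of independent uniform variables on $[0,1]$, independent of the data. The vector $(X_1,\dots,X_n)$ is called the design.

**Definition 1.** A *fuzzy set estimator* is the mean of the responses $Y_i$, $i\in S$, where $S\subset\{1,\dots,n\}$ is a measurable function of the design and $V$. It equals $0$ if $S$ is empty.

The estimators of [5] correspond to $S=\{i:V_i\le\varphi((X_i-x)/b_n)\}$ for a thinning function $\varphi$.

**Definition 2.** A measurable function of the data and $V$ is an *order preserving estimator* if it is nondecreasing in each $Y_i$.

This class contains fuzzy set estimators, linear smoothers with nonnegative weights and local medians.

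Fix positive constants $\sigma,B,L,M$. The following conditions are used, with $x\in\Omega$.

**C1** The set $\Omega\subset\mathbb R^d$ is compact, has more than one point, and is the support of the restriction $\mu$ of the law of $X$ to $\Omega$.

**C2** $\mathbb E[\varepsilon|X]=0$ and $\mathbb E[\varepsilon^2|X]\le\sigma^2$.

**C3** $|r(x)|\le B$, and there is $\beta\in\mathbb R^d$ with $|\beta|\le L$ such that
$$|r(t)-r(x)-\langle\beta,t-x\rangle|\le\tfrac M2|t-x|^2,\qquad t\in\Omega .$$

**C4** $\Omega$ is a convex body, and $\mu$ has a continuous positive density $f$ on $\Omega$.

Nothing is required of $r$ outside $\Omega$. The hypotheses of [5] imply C1–C4 on a small interval $[0,D]$, for suitable constants. For a fixed law of $X$, the maximal risk of an estimator $T$ is
$$\mathcal R_n(T,x)=\sup\mathbb E\,(T-r(x))^2,$$
taken over all regression functions and error laws satisfying C2 and C3. The symbols $o$ and $O$ are uniform in $x\in\Omega$ unless $x$ is specified. The letter $C$ denotes constants that do not depend on $n$, $x$, $r$ or the sample.

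Put $D=\operatorname{diam}\Omega$ and $\Lambda=L+MD$. Let $\mathcal Q$ be the family of functions
$$q(t)=\langle\beta,t-x\rangle+\tfrac M2|t-x|^2,\qquad|\beta|\le L .$$
They are convex and $\Lambda$-Lipschitz on $\Omega$. For a probability measure $\nu$ on $\Omega$, define
$$\Delta(\nu)=L\Big|\int(t-x)\,d\nu\Big|+\frac M2\int|t-x|^2\,d\nu=\max_{q\in\mathcal Q}\int q\,d\nu. \tag{1}$$
Then $\Delta(\nu)\le\Lambda\int|t-x|\,d\nu$. Under C3, $|\int r\,d\nu-r(x)|\le\Delta(\nu)$, and $|r(t)-r(x)|\le\Lambda|t-x|$ on $\Omega$. By compactness,
$$p(\eta)=\inf_{y\in\Omega}\mu\{t:|t-y|\le\eta\}>0\qquad\text{for every }\eta>0 .$$

Let $\varrho(I)$ be the minimax MSE for estimating $\tau\in[-1,1]$ from one $N(\tau,1/I)$ observation. It is the Bayes risk of a least favorable prior, and
$$\varrho(I)\ge\frac{4}{5(1+I)},\qquad \lim_{I\to\infty}I\varrho(I)=1 . \tag{2}$$
See [3, 4]; the constant $4/5$ was established with computer assistance.

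### 2.2 The boundary problem and the minimax boundary estimator

The first result shows that, along a family $\tau\psi$, an order preserving estimator gains nothing from the observations at which $\psi$ is negative.

**Theorem 1.** *Assume C1. Let $\psi$ satisfy C3, be $\Lambda$-Lipschitz on $\Omega$ and vanish outside $\Omega$. Suppose that $\theta=\psi(x)>0$, and put $I=n\sigma^{-2}\int\psi_+^2\,d\mu$. Then, uniformly in $\psi$ and in order preserving $T$,*
$$\mathcal R_n(T,x)\ge\Big(\frac45-o(1)\Big)\frac{\theta^2}{1+I}.$$
*Along sequences with $I\to\infty$, the constant $4/5$ can be replaced by $1$.*

*Proof.* Take independent $N(0,\sigma^2)$ errors and $r=\tau\psi$ with $|\tau|\le1$. Let $P=\{i:\psi(X_i)>0\}$. For $v\in[-1,1]$, let $T_v$ be the value of $T$ when each $Y_i$ with $i\notin P$ is replaced by $v\psi(X_i)+\varepsilon_i$. Then $T_v$ is nonincreasing in $v$, and $T_\tau=T$. Set
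$$\hat\tau=\sup\big(\{-1\}\cup\{v\in[-1,1]:T_v\ge v\theta\}\big).$$
If $\hat\tau>\tau$, then $T\ge T_v\ge v\theta$ for all $v\in(\tau,\hat\tau)$. If $\hat\tau<\tau$, then $T\le T_v<v\theta$ for all $v\in(\hat\tau,\tau)$. Hence
$$\theta|\hat\tau-\tau|\le|T-\tau\theta| .$$

Given the design, $\hat\tau$ is a function of $(Y_i)_{i\in P}$, $V$ and $(\varepsilon_i)_{i\notin P}$. The last two are independent of the first, and their law is free of $\tau$. By sufficiency, $\hat\tau$ acts as a randomized estimator based on a $N(\tau,1/\hat I)$ observation, where $\hat I=\sigma^{-2}\sum_i\psi_+(X_i)^2$.

Fix $\eta>0$ and let $I'=I+\eta(1+I)$. Averaging over the least favorable prior for $I'$ gives
$$\mathcal R_n(T,x)\ge\mathbb P(\hat I\le I')\,\theta^2\varrho(I').$$
Let $G=\max_\Omega\psi$. Since $\mathbb E\hat I=I$ and $\operatorname{Var}\hat I\le IG^2/\sigma^2$, we have
$$\mathbb P(\hat I>I')\le\frac{G^2}{\sigma^2\eta^2(1+I)} .$$
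Fix $\delta>0$. If $G\le\delta$, this is at most $\delta^2/(\sigma\eta)^2$. If $G>\delta$, then $\psi\ge G/2$ at the points of $\Omega$ within distance $\delta/(2\Lambda)$ of a maximum point. The bound is then at most $4/(\eta^2n\,p(\delta/(2\Lambda)))$. Thus the probability tends to zero uniformly. Apply (2) and let $\eta\downarrow0$. □

The thinning function will come from a variational problem. Unlike the problem in [5], it is posed on the actual support and allows a nonzero first moment. For a finite measure $m$ on $\Omega$ and $s>0$, consider
$$\begin{aligned}&\text{Minimize:}&&\Delta(g\,m)^2+s\|g\|_\infty,\\&\text{Subject to:}&&g\in L^\infty(m),\quad g\ge0,\quad\textstyle\int g\,dm=1 .\end{aligned}\tag{VP}$$
Denote its value by $J(m,s)$, and put
$$\rho_n(x)=J(\mu,\sigma^2/n).$$
The associated thinning function is $g/\|g\|_\infty$. Taking $g$ constant on a ball around $x$ gives the upper bound in
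$$\frac{\sigma^2}n\le\rho_n(x)\le\Lambda^2\eta^2+\frac{\sigma^2}{n\,p(\eta)}, \tag{3}$$
and $\|g\|_\infty\ge1$ gives the lower bound. In particular, $\rho_n\to0$ uniformly.

**Theorem 2.** *Suppose that $m$ is not concentrated at $x$. Then (VP) has a solution $g$, and $\lambda=\Delta(g\,m)$ is positive. There are $q\in\mathcal Q$ and $u>0$ such that, $m$-almost everywhere, $g=\|g\|_\infty$ on $\{q<u\}$ and $g=0$ on $\{q>u\}$. Moreover,*
$$2\lambda\int(u-q)_+\,dm=s,\qquad J(m,s)=2\lambda u-\lambda^2. \tag{4}$$

*Proof.* Minimizing sequences are bounded in $L^\infty(m)$, and the objective is weak* lower semicontinuous. Thus a solution $g$ exists. Write $J=J(m,s)$. For feasible $g'$, $0\le l\le\Lambda D$ and $|\zeta|\le Ll$, let
$$\Phi(g';l,\zeta)=2\int\Big(\langle\zeta,t-x\rangle+\frac{lM}2|t-x|^2\Big)g'\,dm-l^2+s\|g'\|_\infty .$$
The maximum over $(l,\zeta)$ is the objective of (VP), and is attained only when $l=\Delta(g'm)$.

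The function $\Phi$ is continuous, convex in $g'$, and concave in $(l,\zeta)$, which ranges over a compact convex set. By the minimax theorem [18], some $(l,\zeta)$ satisfies $\inf_{g'}\Phi(g';l,\zeta)=J$. Hence $\Phi(g;l,\zeta)=J$ and $l=\lambda$. If $\lambda=0$, then $g$ minimizes $\|g'\|_\infty$ and is therefore constant. This forces $\Delta(g\,m)>0$, a contradiction.

Let $q$ correspond to $\beta=\zeta/\lambda$, and define $u$ by the first equation in (4). Then
$$\Phi(g';\lambda,\zeta)=2\lambda u-\lambda^2+2\lambda\int\big[(q-u)_+g'+(u-q)_+(\|g'\|_\infty-g')\big]\,dm .$$
The integral is nonnegative, and vanishes when $g'$ is proportional to the indicator of $\{q<u\}$. Thus $J=2\lambda u-\lambda^2$, which implies $u>0$. The integral must also vanish at $g$, which gives the stated form of $g$. □

The set $\{q<u\}$ is a ball with center $x-\beta/M$. The optimal neighborhood is therefore a ball whose center is displaced from $x$, possibly to a point outside $\Omega$.

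The next result connects Theorems 1 and 2. Put
$$\kappa_d=\frac12\Big(\frac{d+2}{d+1}\Big)^{d+1},\qquad\text{so that}\qquad\frac98=\kappa_1\le\kappa_d<\frac e2 .$$

**Theorem 3.** *Assume C1 and C4. Let $J$ be the value of (VP) for Lebesgue measure on $\Omega$ and $s=\sigma^2/(nf(x))$. Its solution is uniform on a convex set within distance $o(1)$ of $x$, and $\rho_n(x)=(1+o(1))J$. For large $n$ there is a function $\psi$ as in Theorem 1 with*
$$\frac{\theta^2}{1+I}\ge(1-o(1))\frac J{\kappa_d}.$$

*Proof.* As in (3), $J\to0$ uniformly. Take $g,\lambda,q,u$ from Theorem 2. Spheres are null sets, so $g$ is uniform on $K=\{t\in\Omega:q(t)\le u\}$. Write $|K|$ for its volume and define
$$H(v)=\int_\Omega(v-q)_+\,dt,\qquad a=\frac{H(u)}{|K|},\qquad\theta=u+a,\qquad\psi=(\theta-q)\mathbb 1_\Omega .$$

*Localization.* Let $\ell=\max_K|t-x|$ be attained at $t_1$. The set $t_1+(K-t_1)/4$ lies in $K$, has volume $4^{-d}|K|$, and stays at distance at least $\ell/2$ from $x$. Thus $4^{-d}M\ell^2/8\le\lambda\le\sqrt J$, and $\ell\to0$.

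Let $t_0$ minimize $q$ on $\Omega$. Then $t_0\in K$ and $a\le u-q(t_0)$. If $t\in\Omega$ and $q(t)\le\theta$, convexity gives $(t+t_0)/2\in K$, so $|t-x|\le3\ell$. Consequently $f=(1+o(1))f(x)$ on $\Omega\cap\{q\le\theta\}$. For large $n$, the body $\Omega$ contains a point at distance $4\ell$ from $x$. Hence $\theta\le4\Lambda\ell\le B$, and $\psi$ is admissible in Theorem 1.

*Equivalence of the two values.* The function $g/f$ is feasible for $\mu$, so $\rho_n(x)\le(1+o(1))J$. Conversely, let $g'$ be feasible for $\mu$. By (1), (4) and the localization,
$$\Delta(g'\mu)^2\ge2\lambda\int qg'\,d\mu-\lambda^2\ge2\lambda u-\lambda^2-2\lambda\|g'\|_\infty\int(u-q)_+\,d\mu= J-(1+o(1))\frac{\sigma^2}n\|g'\|_\infty .$$
Thus $\rho_n(x)\ge(1-o(1))J$.

*The information bound.* The number $H(v)$ is the volume of the section at level $v$ of the convex set $\{(t,y,v):t\in\Omega,\ q(t)\le y\le v\}$. By the Brunn–Minkowski inequality, $H^{1/(d+1)}$ is concave where it is positive. Since $H'(u)=|K|$, its tangent at $u$ gives
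$$H(v)\le H(u)\Big(1+\frac{v-u}{(d+1)a}\Big)_+^{d+1},\qquad v\in\mathbb R .$$
Integrating and using (4), we obtain
$$\int_\Omega\psi_+^2\,dt=2\int_{-\infty}^\theta H(v)\,dv\le4\kappa_d\,aH(u)=\frac{2\kappa_d\,as}\lambda .$$
Hence $I\le(1+o(1))2\kappa_da/\lambda$. Finally,
$$\frac{\theta^2}{1+2\kappa_da/\lambda}\ge\frac{\lambda\theta^2}{\kappa_d(\lambda+2a)}\ge\frac{\lambda(2\theta-\lambda-2a)}{\kappa_d}=\frac J{\kappa_d}.\qquad\square$$

The estimator is obtained by solving (VP) on the observed design.

**Definition 3.** Let $\hat J$ be the minimum of the convex function
$$\Delta\Big(\sum_iw_i\delta_{X_i}\Big)^2+\sigma^2\max_iw_i \tag{5}$$
over probability vectors $w$ carried by $\{i:X_i\in\Omega\}$. For a minimizer, put $k=1/\max_iw_i$ and $\varphi_i=kw_i$. Choose, measurably, a minimizer for which at most $d+2$ of the $\varphi_i$ lie in $(0,1)$. The *minimax boundary fuzzy set estimator* is
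$$\tilde r_n(x)=\frac{\sum_iY_iU_i}{\sum_iU_i},\qquad U_i=\mathbb 1_{[0,\varphi_i]}(V_i).$$
If no $X_i$ lies in $\Omega$, put $\tilde r_n(x)=0$ and $\hat J=\infty$.

Such a minimizer exists. Starting from any minimizer, fix the values of $\sum\varphi_i$, $\sum\varphi_i(X_i-x)$ and $\sum\varphi_i|X_i-x|^2$. These $d+2$ equations cut out a polytope in the unit cube. Its vertices have at most $d+2$ fractional coordinates, and after division by $k$ they again minimize (5). Since $\max_i\varphi_i=1$, the denominator of $\tilde r_n(x)$ is positive.

**Theorem 4.** *Assume C1–C3, and suppose that some $X_i$ lies in $\Omega$. Put $\hat\lambda=\Delta(\sum w_i\delta_{X_i})$. Almost surely, conditionally on the design and $V$,*
$$|\operatorname{Bias}[\tilde r_n(x)]|\le\hat\lambda+\frac Ck,\qquad\operatorname{Var}[\tilde r_n(x)]\le\frac{\sigma^2}k+\frac C{k^2},\qquad MSE[\tilde r_n(x)]\le\hat J+C\hat J^{3/2}\le C .$$

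*Proof.* Let $N=\sum U_i$. Then $N\ge1$ and $|N-k|\le d+2$. It follows that $N\ge k/(d+3)$ and $1/N\le1/k+C/k^2$, which bounds the variance.

Let $r_i=r(X_i)-r(x)$ and $\bar r=\sum w_ir_i$, so that $|\bar r|\le\hat\lambda$. The bias equals
$$\bar r+\frac1N\sum_i(U_i-\varphi_i)(r_i-\bar r).$$
The sum has at most $d+2$ nonzero terms, each bounded by $2\Lambda D$. This proves the bias bound. The last assertion follows from $\hat J=\hat\lambda^2+\sigma^2/k$ and $\hat J\le\Lambda^2D^2+\sigma^2$. □

The main result can now be stated.

**Theorem 5.** *Assume C1. The following statements hold uniformly in $x\in\Omega$.*

*(a) The estimator $\tilde r_n$ is asymptotically minimax among fuzzy set estimators:*
$$\mathcal R_n(\tilde r_n,x)=(1+o(1))\rho_n(x)=(1+o(1))\inf_{T\text{ fuzzy set}}\mathcal R_n(T,x).$$

*(b) If C4 also holds, then*
$$\mathcal R_n(\tilde r_n,x)\le\Big(\frac54\kappa_d+o(1)\Big)\inf_{T\text{ order preserving}}\mathcal R_n(T,x),\qquad\frac54\kappa_d<\frac{5e}8<1.7 .$$

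*Proof.* Write $\rho=\rho_n(x)$ and fix $\eta\in(0,1)$.

*Upper bound in (a).* Let $g$ be feasible for $\mu$, extended by zero outside $\Omega$. Define the event $E=\{n^{-1}\sum g(X_i)\ge1-\eta\}$ and the variable
$$\hat\Delta=L\Big|\frac1n\sum_ig(X_i)(X_i-x)\Big|+\frac M{2n}\sum_ig(X_i)|X_i-x|^2 .$$
We have $\int g^2|t-x|^2d\mu\le2\|g\|_\infty\Delta(g\mu)/M$. The Chernoff bound and Minkowski's inequality therefore give
$$\mathbb P(E^c)\le\exp\Big(-\frac{\eta^2n}{2\|g\|_\infty}\Big),\qquad(\mathbb E\hat\Delta^2)^{1/2}\le\Delta(g\mu)+\Lambda\Big(\frac{2\|g\|_\infty\Delta(g\mu)}{Mn}\Big)^{1/2}. \tag{6}$$

Now let $g$ be the solution of (VP) defining $\rho$. Then $\|g\|_\infty/n\le\rho/\sigma^2$ and $\Delta(g\mu)\le\sqrt\rho$. On $E$, weights proportional to $g(X_i)$ are feasible in (5), so
$$\hat J\le(1-\eta)^{-2}\big(\hat\Delta^2+\sigma^2\|g\|_\infty/n\big).$$
By (6), $\mathbb P(E^c)=o(\rho)$ and $\mathbb E[\hat J\mathbb 1_E]\le(1-\eta)^{-2}(\rho+O(\rho^{5/4}))$.

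Given $\delta>0$, choose a radius $\ell>0$ and an integer $k_0$ with $\Lambda^2\ell^2+\sigma^2/k_0\le\delta$. If $\hat J>\delta$, then fewer than $k_0$ design points lie in $\Omega$ within distance $\ell$ of $x$. Since $p(\ell)>0$, this event has exponentially small probability, which is $o(\rho)$ by (3). The conditional MSE is always bounded, so Theorem 4 yields
$$\mathcal R_n(\tilde r_n,x)\le(1+C\sqrt\delta)(1-\eta)^{-2}\rho+o(\rho).$$
Let $\delta,\eta\downarrow0$.

*Lower bound in (a).* Apply Theorem 2 with $m=\mu$ and $s=(1-\eta)\sigma^2/n$. The value $J$ satisfies $(1-\eta)\rho\le J\le\rho$. Redefine $q$ to equal $u$ outside $\Omega$. Take $r=B-q$ and independent errors equal to $\pm\sigma$ with equal probabilities.

Put $W=2\lambda\sum_i(u-q(X_i))_+$. By (4), $\mathbb EW=(1-\eta)\sigma^2$. Each summand of $W$ is at most
$$2\lambda(u+\Lambda D)\le2J+2\Lambda D\sqrt J=o(1).$$
Hence $\operatorname{Var}W=o(1)$ and $\mathbb P(W\le\sigma^2)\to1$.

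Let $T$ be any fuzzy set estimator. Suppose that its subsample $S$ has size $N\ge1$, and let $\bar q$ be the mean of $q(X_i)$ over $S$. Given the design and $V$, the MSE is
$$\bar q^{\,2}+\frac{\sigma^2}N\ge2\lambda\bar q-\lambda^2+\frac{\sigma^2}N\ge J+\frac{\sigma^2-W}N .$$
If $S$ is empty, the squared error is $B^2$, which exceeds $J$ for large $n$. Thus $\mathcal R_n(T,x)\ge(1-o(1))(1-\eta)\rho$, uniformly in $T$. Let $\eta\downarrow0$.

*Part (b).* Theorems 1 and 3 bound the infimum from below by $(4/(5\kappa_d)-o(1))\rho$. Combine this with (a). □

The corollaries evaluate $\rho_n(x)$, and hence the risk of $\tilde r_n$.

**Corollary 1.** *Let $\Omega=[0,D]$, assume C1 and C4, and put $s=\sigma^2/(nf(0))$. For every sequence $x=x_n\to0$ in $\Omega$,*
$$\rho_n(x)\sim\min_{h>0}\Psi(h),\qquad\Psi(h)=L^2\Big(\frac h2-x\Big)_+^2+\frac{M^2h^4}{576}+\frac sh. \tag{7}$$
*In particular, with $h_*=(144s/M^2)^{1/5}$,*
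$$\rho_n(x)\sim\begin{cases}3\cdot2^{-4/3}(Ls)^{2/3}&\text{if }x/s^{1/3}\to0,\\[1mm]\dfrac{M^2h^4}{576}+\dfrac sh,\quad h=\min\{2x,h_*\},&\text{if }x/s^{1/3}\to\infty .\end{cases}$$

*Proof.* By Theorem 3, it suffices to minimize over uniform densities on short intervals near $x$. An interval of length $h$ with midpoint $x+z$ has $\Delta=L|z|+\frac M2(z^2+h^2/12)$. The constraint $z\ge h/2-x$ makes $z=(h/2-x)_+$ the best choice. The objective becomes
$$\Psi_1(h)=\Big(Lz+\frac{Mz^2}2+\frac{Mh^2}{24}\Big)^2+\frac sh\ge\Psi(h).$$
Let $h$ minimize $\Psi$; then $h\to0$. If $z\ge h^{3/2}$, then $\Psi_1(h)\sim\Psi(h)$. Otherwise $h-2z\sim h$, and $\Psi_1(h-2z)\le(1+o(1))\Psi(h)$. This proves (7).

The first special case follows by rescaling $h$ by $s^{1/3}$. In the second, if $z>0$ at the minimizer, then $h>2x$ and $\Psi'(h)=0$ give $z/h\le s/(8L^2x^3)\to0$. The minimization can therefore be restricted to $h\le2x$. □

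**Corollary 2.** *In the setting of Corollary 1, suppose that $x/s^{1/3}\to\infty$ and $x/s^{1/5}\to0$. Then*
$$\mathcal R_n(\tilde r_n,x)\sim\frac s{2x},\qquad\inf_{T\text{ order preserving}}\mathcal R_n(T,x)\sim\frac{4s}{9x}.$$

*Proof.* The first relation follows from Corollary 1. For the lower bound in the second, use Theorem 1 with $\psi(t)=L(3x-t)$ on $\Omega$. Here $\theta=2Lx$ and $I\sim9L^2x^3/s\to\infty$.

For the upper bound, replace $\max w_i$ by $\sum w_i^2$ in (5), and use $T=\sum w_iY_i$ with the minimizing weights. Put $T=0$ if no design point lies in $\Omega$. Otherwise its conditional MSE is at most the minimum value, which is bounded.

Compare with weights proportional to $g(X_i)$, where $g(t)=2(3x-t)_+/(9x^2f(t))$. The measure $g\mu$ has mean $x$, so $\Delta(g\mu)=O(x^2)$. Also $\|g\|_\infty/n=O(s/x)$. By (6), both $\mathbb P(E^c)$ and $\mathbb E\hat\Delta^2=O(x^4+sx)$ are $o(s/x)$. Therefore
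$$\mathcal R_n(T,x)\le(1-\eta)^{-2}\frac{\sigma^2}n\int g^2\,d\mu+o(s/x)=(1-\eta)^{-2}\frac{4s}{9x}+o(s/x).$$
Let $\eta\downarrow0$. □

**Corollary 3.** *Let $d\ge2$ and assume C1 and C4. Put $s=\sigma^2/(nf(x))$ and $\alpha=(d+1)/2$.*

*(a) Suppose that $\partial\Omega$ is $C^2$, and fix $x\in\partial\Omega$ with principal curvatures $\gamma_1,\dots,\gamma_{d-1}\ge0$. Then*
$$\rho_n(x)\sim\frac{d+5}{d+1}\Big(\frac{\alpha^{\alpha+1}s}{2(\alpha+1)^\alpha A}\Big)^{4/(d+5)},\qquad A=\frac{2^\alpha\omega_{d-1}}{(d+1)L\prod_i(M+L\gamma_i)^{1/2}},$$
*where $\omega_{d-1}$ is the volume of the unit ball of $\mathbb R^{d-1}$. Moreover, $\sup_\Omega\rho_n\asymp n^{-4/(d+5)}$.*

*(b) If $\Omega$ is a polytope and $x$ is fixed in the relative interior of a face of codimension $j$, then $\rho_n(x)\asymp n^{-4/(d+j+4)}$.*

*Proof.* By Theorem 3 we may work with Lebesgue measure.

(a) Use coordinates $(z,y)$ centered at $x$, along the principal directions and the inner normal. Locally $\Omega=\{y\ge\Gamma(z)\}$, where $\Gamma(z)=\frac12\sum\gamma_iz_i^2+o(|z|^2)$. Put
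$$q=Ly+\tfrac M2(|z|^2+y^2),\qquad Q(z)=\tfrac12\sum(M+L\gamma_i)z_i^2,$$
$$K_v=\{y\ge\Gamma(z),\ L(y-\Gamma(z))+Q(z)\le v\}.$$
For small $v$, we have $K_v\subset\Omega$ and $|K_v|=Av^\alpha$. Both on $K_v$ and on $\Omega\cap\{q\le v\}$, we have $0\le y=O(v)$ and $|z|^2=O(v)$. On these sets, therefore,
$$q=L(y-\Gamma(z))+Q(z)+o(v).$$
In particular, $|\Omega\cap\{q\le v\}|\sim Av^\alpha$ as $v\to0$.

The uniform law on $K_v$ has $z$-mean zero. Its value of $\Delta$ is thus the mean of $q$, which is $(1+o(1))\alpha v/(\alpha+1)$. Conversely, write the sup norm of the optimal density $g$ as $1/(Av^\alpha)$, where $v\to0$ by Theorem 3. Its value of $\Delta$ is at least
$$\int qg\,dt\ge v-\frac1{Av^\alpha}\int_\Omega(v-q)_+\,dt\sim\frac{\alpha v}{\alpha+1}.$$
Minimizing $(\alpha v/(\alpha+1))^2+s/(Av^\alpha)$ gives the formula.

Since the boundary is $C^2$, every point of $\Omega$ lies on the surface of a ball of fixed radius contained in $\Omega$. The cap of height $v$ at that point has volume of order $v^\alpha$, and its uniform law has $\Delta=O(v)$. This gives the uniform bound.

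(b) Locally $\Omega-x=\mathbb R^{d-j}\times\mathcal C$, where $\mathcal C\subset\mathbb R^j$ is a pointed cone. The set $\{|z|\le\sqrt v,\ y\in\mathcal C,\ |y|\le v\}$ has volume of order $v^{(d+j)/2}$, and its uniform law has $\Delta=O(v)$.

Conversely, some $q\in\mathcal Q$ satisfies $q\ge c|y|+M|z|^2/2$ on $\Omega$, with $c>0$. Hence $|\Omega\cap\{q\le v\}|\le Cv^{(d+j)/2}$. A density with sup norm $1/(2Cv^{(d+j)/2})$ puts at least half of its mass on $\{q>v\}$, so it has $\Delta\ge v/2$. Balancing $v^2$ with $sv^{-(d+j)/2}$ proves the claim. □

## 3 Comparison of the boundary estimators

The comparison is analytic and takes place in the setting of Corollary 1. Let $r_n^F(x)$ be the boundary estimator of [5]. For $x=cb_n$, its thinning function reduces to
$$\varphi(t)=\big(1-(t-x)^2/\ell^2\big)_+,\qquad\ell=15x/16 .$$

Two statements of [5] need adjustment when the design is supported on $[0,\infty)$, as the example $r(t)=t$ shows. First, the bias in its Lemma 1 must be measured from $r(x)$, not from $r(0)$. Second, its Theorem 3 asserts bias $O(b_n^2)$ at the endpoint. In this example that bias is asymptotic to $b_n\int_0^\infty u\varphi(u)\,du/\int_0^\infty\varphi(u)\,du$, with $\varphi$ the thinning function of that theorem. Corollary 1 and Theorem 5 show that no other thinning rule recovers the maximal risk $n^{-4/5}$ at the endpoint.

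**Theorem 6.** *In the setting of Corollary 1, for every sequence $0<x\to0$,*
$$\limsup_{n\to\infty}\frac{\mathcal R_n(\tilde r_n,x)}{\mathcal R_n(r_n^F,x)}\le\Big(\frac{20}{27}\Big)^{2/5}<0.89 .$$
*The ratio tends to zero if $x=o(n^{-1/3})$.*

*Proof.* Take $r(t)=B-M(t-x)^2/2$ and errors $\pm\sigma$. The number $N$ of points retained by $r_n^F$ is binomial, with mean asymptotic to $nf(0)h_0$, where $h_0=5x/4$. Along a subsequence with $nx$ bounded, the risk is at least $B^2\,\mathbb P(N=0)$. This stays away from zero, so the ratio tends to zero.

Suppose that $nx\to\infty$. Given $N\ge1$, the retained covariates have density proportional to $\varphi f$, with second moment about $x$ asymptotic to $\ell^2/5$. Also $\mathbb E[N^{-1};N\ge1]\ge\mathbb P(N\ge1)^2/\mathbb EN$. Thus
$$\mathcal R_n(r_n^F,x)\ge(1-o(1))\Big[\Big(\frac{27}{20}\Big)^2\frac{M^2h_0^4}{576}+\frac s{h_0}\Big].$$
The length $h=(27/20)^{2/5}h_0$ is less than $2x$, and $\Psi(h)$ equals $(20/27)^{2/5}$ times the bracket. The first claim follows from (7) and Theorem 5. If $x=o(n^{-1/3})$, then $s/h_0\gg s^{2/3}$, which gives the second. □

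Table 1 collects the leading terms.

**Table 1:** Asymptotic maximal risks near the endpoint, with $s=\sigma^2/(nf(0))$ and $h_*=(144s/M^2)^{1/5}$.

| Position of $x\to0$ | $r_n^F$ | $\tilde r_n$ | Best order preserving estimator |
|---|---|---|---|
| $x\ll s^{1/3}$ | $\gg s^{2/3}$ (undefined at $0$) | $3\cdot2^{-4/3}(Ls)^{2/3}$ | $\ge\frac{32}{45}\rho_n(x)$ |
| $s^{1/3}\ll x\ll s^{1/5}$ | $\ge\frac{4s}{5x}$ | $\frac s{2x}$ | $\frac{4s}{9x}$ |
| $x\ge h_*/2$ | $\ge1.12\cdot\frac{5s}{4h_*}$ | $\frac{5s}{4h_*}$ | $\ge\frac{32}{45}\rho_n(x)$ |

## 4 Final remarks

Under C1–C3, Theorem 5 determines the asymptotic minimax risk of fuzzy set regression estimators at every point of the support. The least favorable functions used in the proofs are polynomials of degree at most two on $\Omega$. The conclusions therefore persist for any smaller class that retains these functions, such as a class with bounded Hessian on a convex body.

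Two questions remain open. The estimator uses $\sigma$, $L$ and $M$, and adaptation to these constants has not been considered. The best constant in Theorem 5(b) is also unknown; for $d=1$, Corollary 2 places it between $9/8$ and $45/32$.

## References

[1] T. B. Armstrong and M. Kolesár (2020). *Simple and honest confidence intervals in nonparametric regression*, Quant. Econ., **11**, 1–39.

[2] M.-Y. Cheng, J. Fan and J. S. Marron (1997). *On automatic boundary corrections*, Ann. Statist., **25**, 1691–1708.

[3] D. L. Donoho (1994). *Statistical estimation and optimal recovery*, Ann. Statist., **22**, 238–270.

[4] D. L. Donoho, R. C. Liu and B. MacGibbon (1990). *Minimax risk over hyperrectangles, and implications*, Ann. Statist., **18**, 1416–1437.

[5] J. A. Fajardo (2022–2023). *Boundary estimation with the fuzzy set regression estimator*, Divulg. Mat., **23–24**, 82–106.

[6] J. Fajardo and P. Harmath (2021). *Boundary estimation with the fuzzy set density estimator*, METRON, **79**, 285–302.

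[7] M. Falk and F. Liese (1998). *LAN of thinned empirical processes with an application to fuzzy set density estimation*, Extremes, **1**, 323–349.

[8] J. Fan and I. Gijbels (1992). *Variable bandwidth and local linear regression smoothers*, Ann. Statist., **20**, 2008–2036.

[9] W. Y. Gao (2017). *Minimax linear estimation at a boundary point*, arXiv:1710.06809.

[10] C. Genest and F. Ouimet (2024). *Local linear smoothing for regression surfaces on the simplex using Dirichlet kernels*, arXiv:2408.07209.

[11] B. Grünbaum (1960). *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific J. Math., **10**, 1257–1261.

[12] P. Hall and H.-G. Müller (2003). *Order-preserving nonparametric regression, with applications to conditional distribution and quantile function estimation*, J. Am. Stat. Assoc., **98**, 598–608.

[13] P. Hall and B. Presnell (1999). *Intentionally biased bootstrap methods*, J. R. Stat. Soc. Ser. B, **61**, 143–158.

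[14] E. Mammen and J. S. Marron (1997). *Mass recentred kernel smoothers*, Biometrika, **84**, 765–777.

[15] H.-G. Müller and K.-S. Song (1993). *Identity reproducing multivariate nonparametric regression*, J. Multivariate Anal., **46**, 237–253.

[16] F. Ouimet and R. Tolosana-Delgado (2022). *Asymptotic properties of Dirichlet kernel density estimators*, J. Multivariate Anal., **187**, 104832.

[17] J. Sacks and D. Ylvisaker (1978). *Linear estimation for approximately linear models*, Ann. Statist., **6**, 1122–1137.

[18] M. Sion (1958). *On general minimax theorems*, Pacific J. Math., **8**, 171–176.
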